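# A Short Proof and a Correction for Mutual Fairness in Cooperative Games with Replicable Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who pool their data can be rewarded with replicable goods, such as trained models. For this setting, Filter, Möller and Özçep proposed a recursive reward mechanism. Their main theorem states that it fulfills ten axioms on every monotonic game. We show that the mechanism has a closed form. Order the members of a coalition so that the total value of all prefixes is as small as possible. A member's reward is the amount by which this minimum drops when the member leaves. For all monotonic games, nine of the axioms then follow in a few lines each, exactly as stated. The tenth, Strict Desirability, cannot be proved as stated: with four or more players it is false for this mechanism, and for every mechanism that fulfills Feasibility, Weak Efficiency and Balanced Reciprocity. We prove a corrected version and determine exactly when its inequality is strict. With at most three players, we obtain the original theorem in full.

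## 1 Introduction

When several agents train a model together, they have to agree on what each of them receives in return. Cooperative game theory treats this question axiomatically, and for a fixed budget its best-known answer is the Shapley value [12]. A model, however, can be copied. Every contributor could receive all of it, so rewards need not add up to the value of the coalition. Sim and colleagues [13] formulated incentive and fairness axioms for such replicable rewards.

Filter, Möller and Özçep [3] added the axiom of Balanced Reciprocity, under which any two players gain the same amount from each other's presence. Their main theorem [3, Theorem 2] states that a certain algorithm fulfills five incentive axioms, R1 to R5, and five fairness axioms, F1 to F5, on every monotonic game. Their proof is the only one we know. It consists of seven inductions, several with nested case distinctions.

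This paper replaces those inductions by a single one, which yields a formula for the output of the algorithm. The formula uses a potential in the sense of Hart and Mas-Colell [5]. Here the potential turns out to be a minimum over orderings of the players. The axioms then follow from its recurrence, or by deleting, inserting or replacing one player in an ordering.

The formula also shows that **the theorem of [3] is false as stated**, because Strict Desirability (F3) fails for four or more players. We therefore cannot prove it verbatim, and prove the following for monotonic games instead:

- The nine other axioms hold unchanged. So does a corrected axiom F3\*, which implies F3 for coalitions of at most three players (Theorem 3).
- With four or more players, no mechanism fulfills all ten original axioms (Theorem 5).
- The strict inequality demanded by F3 holds precisely under an explicit condition on orderings (Theorem 6).

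All proofs are complete and rely on no outside result. The appendix locates the error in the original argument.

## 2 Problem Formulation

Let $N$ be a set of $n$ players. A *game* assigns a real value $v_C$ to each *coalition* $C\subseteq N$, with $v_\emptyset=0$. We write $v_i$ for $v_{\{i\}}$, $C+i$ for $C\cup\{i\}$, and $C-i$ for $C\setminus\{i\}$. All games in this paper are *monotonic*: $v_A\le v_C$ whenever $A\subseteq C$. In particular, all values are non-negative.

A *solution* for $v$ specifies, for every $C\subseteq N$ and $i\in N$, the reward $\mathcal M(v)^C_i$ that $i$ obtains if $C$ forms. We drop $v$ when it is clear from the context. A *solution function*, or *mechanism*, assigns a solution to every game.

For distinct players $i$ and $j$, we say that $i$ *dominates* $j$ if $v_{B+i}\ge v_{B+j}$ for all $B\subseteq N\setminus\{i,j\}$. A set $B$ for which this inequality is strict is called a *witness*.

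## 3 Axioms for Incentivization and Fairness

The axioms and their labels are those of [3]. They are quantified over all coalitions and players.

### 3.1 Incentive Axioms

- **R1 Non-negativity:** $\mathcal M^C_i\ge0$ for $i\in C$.
- **R2 Feasibility:** $\mathcal M^C_i\le v_C$ for $i\in C$.
- **R3 Weak Efficiency:** If $C\ne\emptyset$, then $\mathcal M^C_i=v_C$ for some $i\in C$.
- **R4 Individual Rationality:** $\mathcal M^C_i\ge v_i$ for $i\in N$.
- **R5 Non-participation:** $\mathcal M^C_i=v_i$ for $i\notin C$.

### 3.2 Fairness Axioms

- **F1 Uselessness:** Suppose $v_{A+u}=v_A$ for all $A\subseteq N-u$. Then $\mathcal M^C_u=0$ for all $C$, and $\mathcal M^{C+u}_i=\mathcal M^C_i$ for $i\in C\subseteq N-u$.
- **F2 Symmetry:** If $i,j\in C$ dominate each other, then $\mathcal M^C_i=\mathcal M^C_j$.
- **F3 Strict Desirability:** If $i,j\in C$, $i$ dominates $j$, and some nonempty $B\subseteq C\setminus\{i,j\}$ is a witness, then $\mathcal M^C_i>\mathcal M^C_j$.
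- **F4 Strict Monotonicity:** Let $i\in C$, and let $v,v'$ be games with $v'_C>v_C$. If $v'_{A+i}\ge v_{A+i}$ and $v'_A=v_A$ for all $A\subseteq C-i$, then $\mathcal M(v')^C_i>\mathcal M(v)^C_i$.
- **F5 Balanced Reciprocity:** $\mathcal M^C_i-\mathcal M^{C-j}_i=\mathcal M^C_j-\mathcal M^{C-i}_j$ for $i,j\in C$.

In place of F3, we will prove the following axiom.

- **F3\* Desirability:** If $i,j\in C$ and $i$ dominates $j$, then
$$\mathcal M^C_i-\mathcal M^C_j\ \ge\ v_{C-j}-v_{C-i}\ \ge\ 0 .$$

Under F3\*, a dominating player never receives less, and receives strictly more if $C\setminus\{i,j\}$ is a witness. For $|C|\le3$, the set $C\setminus\{i,j\}$ has no nonempty proper subset, so F3\* implies F3 for these coalitions.

### 3.3 Uniqueness of the Solution

The next statement is essentially [3, Theorem 1]. We need it to extend our counterexample from one mechanism to all mechanisms.

**Theorem 1.** *Two solutions for $v$ that fulfill R2, R3 and F5 give the same reward to every member of every coalition. If both also fulfill R5, they are equal.*

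*Proof.* Suppose that $C$ is a smallest coalition in which some member's rewards differ. For distinct $i,j\in C$, F5 gives $\mathcal M^C_i-\mathcal M^C_j=\mathcal M^{C-j}_i-\mathcal M^{C-i}_j$, and the right-hand side is the same in both solutions. Thus the two reward vectors on $C$ differ by a constant. Both have maximum $v_C$ by R2 and R3, so the constant is zero, a contradiction. R5 fixes the rewards of non-members. ∎

R2 is not listed among the hypotheses in [3], but it is needed. For two players with $v_1=1$, $v_2=2$ and $v_{\{1,2\}}=3$, both $(2,3)$ and $(3,4)$ are compatible with R3 and F5.

## 4 A Solution Function for Balanced Reciprocity

The mechanism of [3] is as follows.

> **Algorithm 1.** Set $\mathcal M^C_i=v_i$ whenever $i\notin C$ or $C=\{i\}$. Then, for each $C$ with $|C|\ge2$, in order of increasing size:
>
> 1. Pick any $j\in C$. Set $m_j=v_C$, and $m_i=v_C+\mathcal M^{C-j}_i-\mathcal M^{C-i}_j$ for $i\in C-j$.
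> 2. Pick $k\in C$ with $m_k$ maximal.
> 3. Set $\mathcal M^C_k=v_C$, and $\mathcal M^C_i=v_C+\mathcal M^{C-k}_i-\mathcal M^{C-i}_k$ for $i\in C-k$.

In [3], the last loop is printed with $i\ne j$, which can leave $\mathcal M^C_j$ undefined. The surrounding text and the proofs there use $i\neq k$, and so do we.

The *prefixes* of an ordering $\pi=(p_1,\dots,p_s)$ of $C$ are the sets $\{p_1,\dots,p_t\}$ with $1\le t\le s$. The *cost* $c(\pi)$ is the sum of the values of these prefixes. Define
$$P(C)=\min\{c(\pi):\pi\text{ is an ordering of }C\},\qquad P(\emptyset)=0 .$$
Distinguishing orderings by their last player gives
$$P(C)=v_C+\min_{k\in C}P(C-k)\qquad\text{for } C\ne\emptyset. \tag{1}$$

**Lemma 2.** *For all $i\in C\subseteq N$, every run of Algorithm 1 yields*
$$\mathcal M^C_i=P(C)-P(C-i). \tag{2}$$

*Proof.* We use induction on $|C|$. For $C=\{i\}$, both sides equal $v_i$. For larger $C$ and distinct $i,l\in C$, the inductive hypothesis gives
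$$\mathcal M^{C-l}_i-\mathcal M^{C-i}_l=P(C-l)-P(C-i),$$
since the two terms $P(C-i-l)$ cancel. Step 1 therefore sets $m_i=v_C+P(C-j)-P(C-i)$ for all $i\in C$. Hence step 2 picks a $k$ that minimizes $P(C-k)$. Step 3 sets $\mathcal M^C_i=v_C+P(C-k)-P(C-i)$ for all $i\in C$, which is (2) by (1). ∎

**Theorem 3.** *On monotonic games, Algorithm 1 fulfills R1 to R5, F1, F2, F3\*, F4 and F5. In particular, it fulfills F3 for all coalitions of at most three players.*

*Proof.* R5 holds by the initialization. For the other axioms we use (2).

**F5.** For $i\ne j$, both sides equal $P(C)-P(C-i)-P(C-j)+P(C-i-j)$. For $i=j$, they are identical.

**R2 and R3.** By (1), $\max_{i\in C}\mathcal M^C_i=P(C)-\min_{i\in C}P(C-i)=v_C$.

**R1 and R4.** For $i\in C$, *delete* $i$ from a cheapest ordering of $C$. The prefix ending in $i$ disappears, and its value was at least $v_i$. Every other prefix stays the same or shrinks, so its value does not increase. Hence $P(C-i)\le P(C)-v_i$, that is, $\mathcal M^C_i\ge v_i\ge0$. Non-members are covered by R5.

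**F1.** Let $u$ be as in F1, so that $v_u=0$, and let $C\subseteq N-u$. *Inserting* $u$ at the front of an ordering of $C$ preserves its cost, so $P(C+u)\le P(C)$. The reverse inequality is R1. Thus $P(C+u)=P(C)$ for all such $C$. This gives $\mathcal M^{C+u}_u=0=\mathcal M^C_u$ and, for $i\in C$,
$$\mathcal M^{C+u}_i=P(C+u)-P(C-i+u)=P(C)-P(C-i)=\mathcal M^C_i .$$

**F2 and F3\*.** Let $i,j\in C$, with $i$ dominating $j$. In a cheapest ordering of $C-j$, *replace* $i$ by $j$ to obtain an ordering of $C-i$. Each prefix either stays the same or changes from some $B+i$ to $B+j$. So no prefix gains value, and the last one loses $v_{C-j}-v_{C-i}\ge0$. Hence
$$\mathcal M^C_i-\mathcal M^C_j=P(C-j)-P(C-i)\ge v_{C-j}-v_{C-i}\ge0 .$$
This is F3\*. Applying it in both directions gives F2.

**F4.** In passing from $v$ to $v'$, every ordering of $C-i$ keeps its cost, while every ordering of $C$ becomes strictly more expensive. So $P(C-i)$ is unchanged and $P(C)$ strictly increases. ∎

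**Example 1.** Consider the game of [3, Example 1]. We write coalitions without braces.

| $C$ | 1 | 2 | 3 | 4 | 12 | 13 | 14 | 23 | 24 | 34 | 123 | 124 | 134 | 234 | 1234 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $v_C$ | 1 | 2 | 1 | 4 | 3 | 4 | 7 | 4 | 7 | 6 | 6 | 7 | 9 | 9 | 9 |
| $P(C)$ | 1 | 2 | 1 | 4 | 4 | 5 | 8 | 5 | 9 | 7 | 10 | 11 | 14 | 14 | 19 |

By (2), the rewards in the grand coalition are $(19-14,\ 19-14,\ 19-11,\ 19-10)=(5,5,8,9)$, in agreement with [3].

The two corollaries of [3] carry over in the following form.

**Corollary 4.** *The output of Algorithm 1 does not depend on the choices in steps 1 and 2. On monotonic games, any mechanism that fulfills R2, R3, R5 and F5 also fulfills R1, R4, F1, F2, F3\* and F4.*

*Proof.* The first claim follows from Lemma 2, and the second from Theorems 1 and 3. ∎

## 5 Balanced Reciprocity Falsifies Strict Desirability

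A cheapest ordering may avoid every coalition in which one player is better than another. The advantage of that player then goes unrewarded.

**Example 2.** Let $N=\{1,2,3,4\}$ and $v_C=|C|$, except that $v_{\{1,3\}}=3$. This game is monotonic, and player 1 dominates player 2 with the nonempty witness $\{3\}$. So F3 demands $\mathcal M^N_1>\mathcal M^N_2$.

However, every triple has an ordering that avoids the prefix $\{1,3\}$. Hence $P$ equals $1+2+3=6$ on all triples, and $P(N)=10$. All four players receive the reward $4$. For a direct check against Algorithm 1, we list the rewards of the members in increasing order of players.

| $C$ | 13 | other pairs | 123 | 134 | 124, 234 | 1234 |
|---|---|---|---|---|---|---|
| rewards | (3,3) | (2,2) | (3,2,3) | (3,3,2) | (3,3,3) | (4,4,4,4) |

The next theorem generalizes this example. It shows that no condition on the family of witnesses alone can guarantee a strict inequality in more cases than F3\* does.

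**Theorem 5.** *Let $i,j\in C\subseteq N$ be distinct, and let $\mathcal W$ be any family of subsets of $N\setminus\{i,j\}$ with $C\setminus\{i,j\}\notin\mathcal W$. Then there is a monotonic game in which $i$ dominates $j$, the witnesses are exactly the sets in $\mathcal W$, and every solution that fulfills R2, R3 and F5 has $\mathcal M^C_i=\mathcal M^C_j$.*

*In particular, for $n\ge4$, no mechanism fulfills R2, R3, F3 and F5 on all monotonic games.*

*Proof.* Let $v_S=|S|+1$ if $S=B+i$ for some $B\in\mathcal W$, and $v_S=|S|$ otherwise. The game is monotonic because $|S|\le v_S\le|S|+1$. By construction, $i$ dominates $j$, and the witnesses are the sets in $\mathcal W$.

Order $C\setminus\{i,j\}$ arbitrarily and append either $i$ or $j$. Since $C\setminus\{i,j\}\notin\mathcal W$, every prefix $S$ of the two resulting orderings has value $|S|$. Both orderings thus attain the lower bound $1+2+\dots+(|C|-1)$ on the cost, so $P(C-j)=P(C-i)$. By Lemma 2, Algorithm 1 gives $i$ and $j$ the same reward in $C$. By Theorems 1 and 3, so does every solution that fulfills R2, R3 and F5.

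For the last claim, take $|C|=4$ and $\mathcal W=\{\{a\}\}$ with $a\in C\setminus\{i,j\}$. ∎

If we also take the values of the game into account, we can say exactly when the conclusion of F3 holds.

**Theorem 6.** *In a monotonic game, let $i,j\in C$, with $i$ dominating $j$. Algorithm 1 yields $\mathcal M^C_i>\mathcal M^C_j$ if and only if every cheapest ordering of $C-i$ has a prefix $B+j$ such that $B$ is a witness. Otherwise, the two rewards are equal.*

*Proof.* Replacing $i$ by $j$ is a bijection $\pi\mapsto\pi'$ from the orderings of $C-j$ to those of $C-i$. As in the proof of F3\*,
$$c(\pi)\ \ge\ c(\pi')\ \ge\ P(C-i).$$
The first inequality is tight exactly when $\pi'$ has no prefix $B+j$ with $B$ a witness. The second is tight exactly when $\pi'$ is cheapest. Hence $\mathcal M^C_i-\mathcal M^C_j=\min_\pi c(\pi)-P(C-i)$ is zero if some $\pi$ makes both inequalities tight, and positive otherwise. ∎

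## 6 Related Work

The closest work is [3], from which we take the model, the algorithm, the ten axioms and the uniqueness argument. Axioms R1 to R4 and F1 to F4 adapt those of Sim and colleagues [13]. The authors of [3] had already observed that the stronger versions of F3 and F4 in [13] conflict with F5, and weakened both for that reason. Theorem 5 shows that their weakening of F3 does not go far enough. A later paper by the same authors [4] studies a ratio-based Shapley value and does not impose F5.

Axiom F5 is the balanced contributions property of Myerson [10], applied to the restrictions of $v$ to coalitions. The idea of writing rewards as differences of a potential is due to Hart and Mas-Colell [5]. Calvo and Santos [2] and Ortmann [11] showed that having a potential is equivalent to balanced contributions. For the Shapley value, the differences $P(C)-P(C-i)$ sum to $v_C$. With replicable rewards, their maximum equals $v_C$ instead, which leads to (1).

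The mechanism can also be placed in the theory of games with non-transferable utility. If $C$ can attain any vector whose entries are at most $v_C$, then R2 and R3 put the rewards on the boundary of this set. The mechanism is thus the symmetric egalitarian solution of Kalai and Samet [8] for that game, and the existence of a potential is an instance of the theory in [5]. Our contribution is to write this potential as a minimum over orderings, to derive the axioms from that expression, and to correct F3.

Minimizing the total value of all prefixes is the minimum linear ordering problem of Iwata, Tetali and Tripathi [7]. See [1, 9] for its complexity and approximability in the submodular case. Recurrence (1) is the usual dynamic program over subsets, as in Held and Karp [6].

## 7 Conclusion

The mechanism of [3] pays each member of a coalition their marginal contribution to the cost of a cheapest ordering. On monotonic games, this description gives short proofs of nine of the ten axioms, including Balanced Reciprocity. Strict Desirability holds for coalitions of at most three players and can fail for larger ones, where F3\* and Theorem 6 take its place.

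With four or more players, a designer who insists on Strict Desirability for all monotonic games has to give up Feasibility, Weak Efficiency or Balanced Reciprocity. A natural question for future work is how little Balanced Reciprocity has to be relaxed for this purpose.

## Appendix A: The Original Argument for F3

The proof of F3 in the appendix of [3] has two cases. In Case 2, it considers the situation
$$\mathcal M^{C-j}_i=\mathcal M^{C-i}_j=v_{C-j}$$
and finds a player $a\in C\setminus\{i,j\}$ with $\mathcal M^{C-a-i}_j<\mathcal M^{C-a-j}_i$. From this it concludes $\mathcal M^{C-j}_a>\mathcal M^{C-i}_a$. But applying F5 to $C-j$ and to $C-i$ gives
$$\mathcal M^{C-j}_a-\mathcal M^{C-i}_a=\mathcal M^{C-a-i}_j-\mathcal M^{C-a-j}_i<0,$$
which is the opposite inequality. Example 2 is an instance of this case, with $C=N$ and $(i,j,a)=(1,2,4)$. There, $\mathcal M^{\{1,3,4\}}_4=2<3=\mathcal M^{\{2,3,4\}}_4$.
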